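# Decision trees without empty leaves: towers of exponentials and the threshold ln 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krasznahorkay's Metropolis–Hastings search for decision trees has the target $\exp\{-R(T)-\alpha\ell(T)\}$, where $R$ is a bounded risk and $\ell$ is the number of leaves. It cannot be normalized for $\alpha<\ln4$. However, its thresholds are drawn without regard to the cell being cut, so trees with empty leaves are counted too. We ask what happens when these trees are removed, assuming $d$ independent continuous predictors. The target can then be normalized for every real $\alpha$. For fixed $d\ge2$, a random tree with $n$ cuts has no empty leaf with probability $((d+o(1))L_{d-1}(n))^{-n}$, where $L_k$ is the $k$-fold logarithm. For fixed $d\geq2$ and $\alpha\to-\infty$, the normalizing constant is a tower of $d$ exponentials in $e^{-\alpha}$, and the leaf of a new observation has sides of $d$ different orders. For $d\to\infty$ and bounded $\alpha$, a transition reappears at $\alpha=\ln4-(2.338\ldots+o(1))d^{-2/3}$. Below it the number of leaves is a tower whose height we find up to $o(d^{1/3})$.

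**Key Words and Phrases:** Decision trees, penalized risk, guillotine partitions, iterated logarithm, Airy function

## 1. Introduction

Suppose that a binary target $Y$ is to be predicted from $\mathbf X=(X_1,\dots,X_d)$. A decision tree approximates
$$p(\mathbf x)=\mathbb E(Y\mid\mathbf X=\mathbf x)$$
by its averages over boxes obtained by successive cuts [2]. Following the stochastic search of Chipman et al. [3], Krasznahorkay [8] proposed to sample trees with weight $\exp\{-R(T)-\alpha\ell(T)\}$. Since there are about $4^\ell\ell^{-3/2}$ binary trees with $\ell$ leaves, the total weight is finite exactly when $\alpha\ge\ln4$.

In Section 6 of [8], a new cut receives a uniformly chosen variable and a threshold from the marginal law of that variable. The threshold may miss the cell, and then one leaf is empty. *Does the value $\ln4$ survive if we keep only the trees without empty leaves, and what do these trees look like?*

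We assume throughout that the predictors are independent and continuous. For fixed $d$ the transition disappears, and each further predictor adds one exponential to the normalizing constant. For $d\to\infty$ the transition returns, and separates trees of bounded size from trees of tower size. We study only the target, and use none of the convergence statements of [8].

The closest earlier result that we know is planar. To show that the random T-tessellation of Kiêu et al. [7] exists, Kahn [6] bounded the number of T-tessellations on $n$ given lines by $C^n(n/(\ln n)^{1-\varepsilon})^{n-n/\ln n}$, with $C=C(\varepsilon)$. For $d=2$ it follows that a random tree with $n$ cuts has no empty leaf with probability at most $(C/(\ln n)^{1-\varepsilon})^n$. Theorem 5.2 replaces this by $(2\ln n-\ln\ln n+O(1))^{-n}$ and covers every $d\ge3$, where we know of no comparable bound. Our lower bounds iterate the strip construction used in the plane in [6]. Ackerman et al. [1] count guillotine partitions in all dimensions, but ignore the positions of the cuts. Long thin cells are also known to occur in random dyadic tilings [5].

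Section 2 defines the model, and Sections 3 and 4 give the tools. The main theorem is proved in Section 5. Section 6 describes the leaves and the risk, and Section 7 treats many predictors.

## 2. Proper decision trees

After a quantile transformation, $\mathbf X$ is uniform on $[0,1]^d$.

**Definition 2.1.** A *decision tree* is a finite ordered binary tree, possibly a single leaf, whose inner nodes (the *cuts*) carry labels $(j,t)$. The cell of the root is the cube, and a cut divides its cell into the parts $x_j\le t$ and $x_j>t$. The tree is *proper* if all its cells have positive volume.

Properness is thus a set of order constraints between the threshold of each $j$-cut and those of the $j$-cuts below it. Let $N=\ell-1$ be the number of cuts, and $N_j$ the number of $j$-cuts. The risk is $R(T)=\sum_k\varphi(p_k)\operatorname{vol}(\mathcal X_k)$, where $p_k$ is the mean of $p$ on the leaf cell $\mathcal X_k$ and $\varphi$ is a concave loss. Except in Corollary 6.1, we use only that $0\le R\le1$.

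**Definition 2.2.** The reference measure counts each unlabelled tree once, and gives its cuts independent uniform labels in $\{1,\dots,d\}\times[0,1]$. The distribution $\pi_\alpha$ has density proportional to
$$\exp\{-R(T)-\alpha\ell(T)\}\,I(T\text{ is proper}).$$

It is convenient to allow any box, with sides $\mathbf x=(x_1,\dots,x_d)$, as the root cell. Count shapes and variables, use Lebesgue measure for the thresholds, and let $F(\mathbf x)$ be the total mass of the proper trees. Rescaling to the unit cube gives a tree the weight $\prod_jx_j^{N_j}$. So $F$ is a symmetric power series with nonnegative coefficients, and putting $x_j=0$ gives the same function in dimension $d-1$.

Write $\mathbf x^{j,u}$ for $\mathbf x$ with $x_j$ replaced by $u$. We call $A_j=F(\mathbf x^{j,0})$ the *weight of the $j$-face*. Splitting at the root gives
$$F=\mathcal TF,\qquad \mathcal TF(\mathbf x):=1+\sum_j\int_0^{x_j}F(\mathbf x^{j,u})F(\mathbf x^{j,x_j-u})\,du. \tag{1}$$
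Put
$$z=e^{-\alpha}/d,\qquad Z_k=Z_k(z)=F(\underbrace{z,\dots,z}_{k}),\qquad Z_0=1.$$

Lemma 3.1 will show that $F$ is finite. Let $\mathbb P_{\mathbf x}$ be the normalized measure, and write $\mathbb P_z$ in the case of the cube $[0,z]^d$. After rescaling, $\pi_\alpha$ has a density between $1/e$ and $e$ with respect to $\mathbb P_z$, and its normalizing constant is between $e^{-\alpha-1}Z_d$ and $e^{-\alpha}Z_d$. Statements in probability may therefore be proved under $\mathbb P_z$.

A *subtree* always consists of a node and all its descendants. The product form of the measure gives three facts.

* **(P1)** Given the labels of the ancestors of a node, its subtree has law $\mathbb P_{\mathbf y}$, where $\mathbf y$ lists the sides of its cell.
* **(P2)** Given the order of the $j$-thresholds and everything except their values, these values are uniform order statistics.
* **(P3)** Fix a set $I$ of variables. Replace by a leaf each maximal subtree using no variable outside $I$. Given the resulting tree, each removed subtree has law $\mathbb P_{\mathbf y}$, where $\mathbf y$ lists the $I$-sides of its cell.

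Let $C_k$ be the Catalan numbers. In dimension one, $F$ equals
$$\Phi(t)=\sum_kC_k\frac{t^k}{k!}=\int_0^4e^{tu}\rho(du),\qquad \rho(du)=\frac1{2\pi}\sqrt{\frac{4-u}u}\,du .$$
From these formulas, for $s,t\ge0$,
$$e^t\le\Phi(t),\qquad \Phi(s)\Phi(t)\le\Phi(s+t)\le e^{4s}\Phi(t),\qquad \int_0^t\Phi(u)\Phi(t-u)\,du=\Phi(t)-1 .$$
Also $\Phi'/\Phi\to4$ and $\ln\Phi(t)=4t-\frac32\ln t+O(1)$ as $t\to\infty$.

Finally, consider the trees that first cut the box into slabs with the first variable, and then never use it again. They give
$$F(x,\mathbf y)\ge\sum_kC_k\frac{x^k}{k!}A^{k+1}\ge Ae^{xA},\qquad A=F(\mathbf y). \tag{2}$$

## 3. General tools

**Lemma 3.1.** *Let $G(\mathbf x)=\sum_jA_j$. Then $F(\mathbf x)\le G\,\Phi\big(G^2\sum_jx_j\big)$. In particular, by induction on $d$, $F$ is finite everywhere.*

**Proof.** Visit the cuts from the bottom up. Mark a cut if its subtree still uses all $d$ variables after the marked nodes below it have been turned into leaves. A tree with $k$ marks has $N_j\ge k$ for every $j$.

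Let $f_k$ be the mass of the trees with $k$ marks. Let $g_k$ be the mass of those among them whose root is marked, and put $g_0=1$. In a sub-box occupying a fraction $v$ of the volume, these masses are at most $v^kf_k$ and $v^kg_k$.

Put $b=G^2\sum_jx_j$. We show by induction that $g_k\le C_kb^k/k!$ and $f_k\le GC_kb^k/k!$. For $k\ge1$, splitting at the root and evaluating a beta integral gives
$$g_k\le\sum_jx_j\sum_{i+i'=k-1}f_if_{i'}\frac{i!\,i'!}{k!}\le C_k\frac{b^k}{k!}.$$
Turning all marked nodes into leaves produces a tree that misses some variable. Such trees have total mass at most $G$. If the leaves of one of them have volume fractions $v_i$, then the ways of restoring $k$ marks have mass at most
$$\sum_{\sum k_i=k}\ \prod_iC_{k_i}\frac{(bv_i)^{k_i}}{k_i!}\le C_k\frac{b^k}{k!},$$
because $C_iC_{i'}\le C_{i+i'}$ and $\sum v_i=1$. Summing the bounds for $f_k$ finishes the proof. ∎

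**Lemma 3.2.** *The function $\ln F$ is convex in each side separately. Consequently, if $\mathbf y\in[0,z]^k$ and $w=\prod_i(y_i/z)$, then*
$$F(\mathbf y)\le Z_k^{\,w}Z_{k-1}^{\,1-w}. \tag{3}$$

**Proof.** Call $\int e^{xt}\nu(dt)$ a *mixture* if $\nu$ is a finite positive measure on a bounded interval $[0,M]$. Mixtures are log-convex in $x$, and products of mixtures are mixtures. For fixed $M$ they form a convex cone closed under pointwise limits.

Let $F_r(x,\mathbf y)$ be the mass of the trees having at most $r$ cuts in the variables $2,\dots,d$ on each path from the root, and let $F_{-1}=0$. Define $D_r$ as $\mathcal TF_{r-1}$ without the term $j=1$. Separating the top part of the tree, which consists of 1-cuts, gives
$$F_r=\sum_kC_kD_r^{*(k+1)},$$
where $*$ is convolution in $x$.

Suppose that $F_{r-1}(\cdot,\mathbf y)$ is a mixture, with $M$ uniform for bounded $\mathbf y$. Then the same holds for $D_r$. Let $\nu$ be its measure. On $L^2(\nu)$, let $H$ be multiplication by $t$, and let $Pf=\langle1,f\rangle1$. The standard perturbation series gives
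$$\langle1,e^{x(H+uP)}1\rangle=\sum_ku^kD_r^{*(k+1)}(x).$$
By the spectral theorem the left side is a mixture, with support uniformly bounded for $0\le u\le4$ and bounded $\mathbf y$. Integrating against $\rho$ shows that $F_r$ is a mixture. Since $F_r\uparrow F$, convexity follows.

A separately convex function lies below the multilinear interpolation of its values at the vertices of a cube. The vertex $(z,\dots,z)$ has coefficient $w$, and $F\le Z_{k-1}$ at all other vertices. This gives (3). ∎

**Lemma 3.3.** *Let $\mathcal D$ be a set of boxes closed under shortening sides. Let $\bar F\ge0$ be measurable on $\mathcal D$. If at each point of $\mathcal D$ either $F\le\bar F$ or $\mathcal T\bar F\le\bar F$, then $F\le\bar F$ on $\mathcal D$.*

**Proof.** By induction on $h$, the trees of height less than $h$ have mass at most $\bar F$. ∎

## 4. Thin and thick boxes

In Sections 4–6 the dimension is fixed and $z\to\infty$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$. For $d\ge2$ write
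$$Z=Z_{d-1},\qquad Q=Z_{d-2},\qquad m=zZ.$$
By (2), $zQ\le\ln Z$, so both $z$ and $Q$ are $Z^{o(1)}$. All boxes lie in $[0,z]^d$, and *relative* lengths, areas and volumes are measured with $z$ as the unit of length. By (3), a face of relative area $w$ has weight at most $Z^wQ^{1-w}$.

Lemma 3.1 gives $\ln Z_d\le CzZ^2$. The next two lemmas remove the square.

**Lemma 4.1.** *Let $z$ be large and $A=F(\mathbf y)$, where $\mathbf y\in[0,z]^{d-1}$.*

*(a) If $x\le z/\ln Z$, then $F(x,\mathbf y)\le A\exp(xA^2\ln^3Z)$.*

*(b) If $x\le Z^{-1/2}/\ln Z$, then $F(x,\mathbf y)\le A\,\Phi(4x\sqrt{ZA})$.*

**Proof.** (a) At $x_0=z/\ln Z$, all faces except the first have weight at most $eQ$. So $G\le3dAQ$, and Lemma 3.1 gives $\ln F(x_0,\mathbf y)\le CzA^2Q^2$. Now use convexity on $[0,x_0]$ and $Q\le(\ln Z)/z$.

(b) We apply Lemma 3.3 to $\bar F=A\Phi(t)$, where $t=4x\sqrt{ZA}$. If $A\le Z^{1/4}$, then $F\le\bar F$ by (a). So let $A>Z^{1/4}$. The cuts in the first variable contribute to $\mathcal T\bar F$ the amount
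$$A^2\frac xt(\Phi(t)-1)\le\tfrac14A(\Phi(t)-1).$$

For another variable $i$ put $y=y_i$, $f(u)=F(\mathbf y^{i,u})$ and $\varepsilon=\sqrt{Q/A}$. Both $\varepsilon$ and $\varepsilon t$ tend to zero uniformly. The contribution of this variable is at most
$$\int_0^yf(u)f(y-u)\Phi(\theta t)\,du,\qquad \theta=\sqrt{f(u)/A}+\sqrt{f(y-u)/A}.$$
Since $\sqrt f$ is convex and $f(0)\le Q$, we have $\theta\le1+\varepsilon$. It follows that
$$\Phi(\theta t)-1\le(\theta+o(1))(\Phi(t)-1). \tag{4}$$
For $\theta\le1$ this is convexity. For $\theta>1$ use $\Phi(\theta t)-\Phi(t)\le5\varepsilon t\Phi(t)\le5\varepsilon(1+t)(\Phi(t)-1)$.

We now average $\theta$ with the weight $f(u)f(y-u)$. By symmetry we may take $u\le y/2$. Then $f(u)\le f(y/2)\le\varepsilon A$ by log-convexity. The variable $r=f(y-u)/A$ ranges over an interval $[r_0,1]$ with $r_0\le\varepsilon$. Its density is proportional to $f(u)\,f(y-u)/f'(y-u)$. By Lemma 3.2 this increases with $u$, so it decreases with $r$. Hence the mean of $r$ is at most $(1+\varepsilon)/2$, and the mean of $\theta\le\sqrt\varepsilon+\sqrt r$ is at most $2^{-1/2}+o(1)$.

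By (1), the total weights $\int_0^yf(u)f(y-u)\,du$ of these variables add up to $A-1$. Since $2^{-1/2}<3/4$, inequality (4) gives
$$\mathcal T\bar F\le A+\left(\tfrac14+\tfrac34\right)A(\Phi(t)-1)=\bar F. \qquad ∎$$

**Lemma 4.2.** *Let $z$ be large and $1\le W\le Z$. If a box has relative volume $v$ and all its face weights are at most $W$, then*
$$\ln F(\mathbf x)\le\ln(2dZ)+64d^2\,mv\sqrt{W/Z}.$$

**Proof.** It suffices to apply Lemma 3.3, on the set of all such boxes, to
$$\bar F=2G\,\Phi(bv),\qquad b=16d^2z\sqrt{ZW}.$$

First let $v<Q/\sqrt{ZW}$. Then $v\le Z^{-1/3}$, so the shortest side satisfies $x\le zZ^{-1/(3d)}$. Let $A$ be the weight of the face perpendicular to it. If $A\le Z^{1/(7d)}$, Lemma 4.1(a) gives $F\le2A\le\bar F$. Otherwise this face has relative area at least $1/(8d)$, so
$$x\le8dzv\le8dzQ/\sqrt{ZA}\le Z^{-1/2}/\ln Z.$$
Since $4x\sqrt{ZA}\le bv$, Lemma 4.1(b) gives $F\le\bar F$.

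Now let $v\ge Q/\sqrt{ZW}$. A face of relative area $w$ has weight at most $4w\sqrt{ZW}+Q$. This is clear for $w\ge1/4$, and otherwise follows from $Z^w\le1+4wZ^{1/4}$. Therefore $x_jA_j\le5zv\sqrt{ZW}$. The function $G$ is a sum of separately log-convex functions, so
$$G(\mathbf x^{j,u})\,G(\mathbf x^{j,x_j-u})\le G(\mathbf x^{j,0})\,G(\mathbf x)\le dA_jG(\mathbf x).$$
Consequently
$$\mathcal T\bar F\le1+4dG\sum_jx_jA_j\frac{\Phi(bv)-1}{bv}\le1+2G(\Phi(bv)-1)\le\bar F. \qquad ∎$$

## 5. Fixed number of predictor variables

Put $m_k=zZ_{k-1}$ and $n_k=m_1\cdots m_k$, with $n_0=1$. Thus $m=m_d$. We can now give the main theorem.

**Theorem 5.1.** *The distribution $\pi_\alpha$ exists for every real $\alpha$. For fixed $d\ge1$ and all large $z$,*
$$zZ_{d-1}\le\ln Z_d\le65d^2\,zZ_{d-1}. \tag{5}$$
*Moreover, $\mathbb E_zN\asymp n_d$ and $\mathbb E_zN^2\le Cn_d^2$, and $cn_d\le N\le Cn_d$ with probability tending to one.*

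**Proof.** Existence follows from Lemma 3.1. For $d=1$, (5) follows from $e^z\le\Phi(z)\le e^{4z}$. For $d\ge2$ it follows from (2) and Lemma 4.2 with $W=Z$.

For the size we use induction on $d$. Let $\tau=\ln z$. Since $\partial_\tau\ln Z_k$ is the mean of $N$ in dimension $k$, we have $\partial_\tau\ln m_i\asymp n_{i-1}$ for $i\le d$. In particular $\partial_\tau(1/n_{d-1})\to0$.

So for fixed $t$, the quantity $n_{d-1}$ changes by a factor $1+o(1)$ between $z$ and $z_t=ze^{t/n_{d-1}}$. Hence, for large $z$, $\ln(m_d(z_t)/m_d(z))$ lies between $ct$ and $Ct$, with $c,C$ independent of $t$. By (5),
$$\ln\mathbb E_ze^{tN/n_{d-1}}=\ln Z_d(z_t)-\ln Z_d(z)$$
is at most $Cm_d$ for $t=1$, and at most $-m_d/2$ for a suitable fixed $t<0$. Markov's inequality gives the bounds in probability. Jensen's inequality gives $\mathbb E_zN\asymp n_d$ and $\mathbb E_ze^{N/n_d}\le C$. ∎

Let $L_k$ denote the $k$-fold logarithm, and let $d\ge2$. By (5), $\ln m_{k+1}\asymp m_k$. Thus $n_{d-1}=m^{o(1)}$, and for $n\asymp n_d$ we have
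$$L_k(n)\asymp m_{d-k},\qquad 1\le k\le d-1. \tag{6}$$
Up to $O(1)$, the number $L=L_{d-1}(n)$ equals $\ln(z^2\Phi(z))$ if $d=2$, and $\ln(z\Phi(z))$ if $d\ge3$. Therefore
$$4z=L+\sigma_d\ln L+O(1),\qquad \sigma_2=-\tfrac12,\quad \sigma_d=\tfrac12\ \ (d\ge3). \tag{7}$$

**Theorem 5.2.** *Fix $d\ge2$. Choose a binary tree with $n$ cuts uniformly, and give its cuts independent uniform labels. The probability $q_n$ that it is proper satisfies*
$$q_n^{-1/n}=d\,\big(L_{d-1}(n)+\sigma_dL_d(n)\big)+O(1).$$

**Proof.** The coefficient of $z^n$ in $Z_d$ is $V_n=C_nd^nq_n$. Choose $z$ with $n_d(z)=n$. It suffices to prove $V_nz^n=e^{O(m)}$. Indeed, $m/n\le1/z$, so this gives $q_n^{-1/n}=4dz+O(1)$, and (7) applies. The upper bound follows from (5).

For the lower bound, let $\ell_1,\ell_2,\dots$ be the numbers of leaves of independent trees with law $\mathbb P_z$ in dimension $d-1$. Their mean is $\mu\asymp n_{d-1}$, and their variance is at most $m^{o(1)}$. Put $k_0=\lfloor(n-m^{2/3})/\mu\rfloor\le Cm$. By Chebyshev's inequality there is an integer $1\le r\le2m^{2/3}+1$ with
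$$\mathbb P(\ell_1+\dots+\ell_{k_0}=n+1-r)\ge1/m.$$
Let $k=k_0+r$, and note that $\mathbb P(\ell_i=1)=1/Z$. The trees in (2) with $k$ slabs and $n+1$ leaves then give
$$V_nz^n\ge\frac{z^{k-1}Z^k}{(k-1)!}\cdot\frac{Z^{-r}}m\ge e^{-Cm}. \qquad ∎$$

## 6. The shape of the leaves

Let $\mathbf X$ be a uniform point of the cube, independent of the tree. We first show that the tree selects one variable and slices nearly the whole cube into slabs with it.

**Lemma 6.1.** *Let $d\ge2$ and $\varepsilon>0$. There are $\delta>0$ and a variable $J=J(T)$ such that, for large $z$, the following has $\mathbb P_z$-probability at least $1-\varepsilon$. The maximal subtree without $J$-cuts whose cell contains $\mathbf X$ has $J$-side in $[\delta/Z,1/(\delta Z)]$ and $J$-face weight at least $\delta Z$.*

**Proof.** Fix a small $\eta>0$. The nodes all of whose sides exceed $(1-\eta)z$ form a path from the root. Call its last node the *pivot*. Let $J$ be the variable of the pivot, or $J=1$ if it is a leaf. Strictly below the pivot, all $J$-sides are at most $(1-\eta)z$, so all faces other than the $J$-face have weight at most $Z^{1-\eta}Q$.

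*Step 1: the pivot has a heavy face.* Let $\mathcal E$ be the event that the pivot is a cut whose $J$-face weight is at least $\delta_0Z$. By Lemma 4.2, for a small $\delta_0=\delta_0(d)$, the subtrees at the pivot that violate $\mathcal E$ have mass at most
$$1+dz(2dZ)^2\exp(64d^2\sqrt{\delta_0}\,m)\le e^{m/4}.$$
Each cut above the pivot removes a piece of some thickness $u_i$ at one of $2d$ faces, and $\sum u_i\le d\eta z$. By (3) and (5), the trees on such a piece have mass at most $Ze^{Cu_iZ}$. So everything outside the subtree of the pivot has mass at most
$$\sum_k\frac{(2dZ)^k(d\eta z)^k}{k!}\,e^{C\eta m}\le e^{m/4},$$
if $\eta$ is small. Since $Z_d\ge e^m$, we get $\mathbb P_z(\mathcal E)\to1$.

*Step 2: few $J$-cuts have light faces.* Fix $\delta\le\delta_0$. On $\mathcal E$, call a node strictly below the pivot *wide* if its $J$-face weight is at least $\delta Z$, and *narrow* otherwise. These properties depend only on the labels of its ancestors, so (P1) applies. Let $B$ be the number of narrow $J$-cuts, with $B=0$ outside $\mathcal E$. We claim that
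$$\mathbb E_zB\le(C\eta^{-1}\sqrt\delta+o(1))\,m. \tag{8}$$

Write the cell of a topmost narrow node as $(x,\mathbf y)$, with $J$-side $x=sz$ and relative volume $v$. Stretch the $J$-side to $(1-\eta/2)z$. All face weights remain at most $\delta Z$. By convexity and Lemma 4.2, the expected number of $J$-cuts in the original cell is
$$x\,\partial_x\ln F(x,\mathbf y)\le\frac{2s}\eta\ln F((1-\eta/2)z,\mathbf y)\le\frac C\eta\big(s\ln Z+\sqrt\delta\,mv\big). \tag{9}$$
The volumes $v$ of these nodes add up to at most one. It remains to bound the sum of their values of $s$. Each of them is the child of a wide node that is cut in a variable $i\ne J$ and has the same $s$.

Consider a wide cell $(sz,\mathbf y)$, and let $\gamma_i$ be the probability that it is cut in the variable $i\neq J$. We show that $s\gamma_i\le Z^{-\eta/2}$. We may assume $s\ge Z^{-1/2}$. The function $g(u)=\ln F(sz,\mathbf y^{i,u})$ is convex, and
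$$e^{g(0)}\le Z^{1-\eta}Q,\qquad g(y_i)\ge\delta sm,\qquad g(y_i/2)=o(sm).$$
The second relation is (2). The third is Lemma 4.2 with $W=Z^{1-\eta}Q$. Interpolating between $u=0$ and $u=y_i/2$ gives, on this interval,
$$g(u)+g(y_i-u)-g(y_i)\le g(0)-\delta smu/y_i .$$
Exponentiating and integrating, we obtain $s\gamma_i\le2Z^{-\eta}Q/\delta\le Z^{-\eta/2}$.

By Theorem 5.1 the expected number of nodes is $Z^{1+o(1)}$. So the expected sum of $s$ over the topmost narrow nodes is at most $Z^{1-\eta/2+o(1)}$, and (8) follows.

*Step 3: the slab containing $\mathbf X$.* With probability at least $1-(d+2)\eta-o(1)$, the event $\mathcal E$ holds and $\mathbf X$ lies in a child $(x,\mathbf y)$ of the pivot with $x\ge\eta z$. Let $K$ be the number of $J$-cuts in the subtree of this child. Given its cell, convexity and (2) yield
$$\mathbb E\,2^{-K}=\frac{F(x/2,\mathbf y)}{F(x,\mathbf y)}\le\Big(\frac{F(0,\mathbf y)}{F(x,\mathbf y)}\Big)^{1/2}\le e^{-\eta\delta_0m/2}.$$
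The first inequality in (9), together with (5), gives $\mathbb EK\le Cm/\eta$. Choose $\delta$ small in (8). Then, outside an event of probability $O(\eta)+o(1)$,
$$\eta\delta_0m/2\le K\le Cm/\eta^2,\qquad B\le\eta K.$$

Apply (P2) to this subtree, noting that wideness does not depend on the values of its $J$-thresholds. The coordinate $X_J$ falls into each of the $K+1$ gaps with equal probability, and its gap has length $x\cdot\mathrm{Beta}(2,K)$. With probability $1-O(\eta)-o(1)$, both ends of this gap are thresholds of wide cuts. By (3), wide faces have relative area $1-o(1)$. So, outside an event of probability $o(1)$, both faces contain the projection of $\mathbf X$.

One of the two cuts is then an ancestor of the other. Otherwise their last common ancestor would either separate their faces or have a $J$-threshold inside the gap. So the lower cut has a child whose $J$-interval is exactly the gap. This child is wide, contains $\mathbf X$, and carries a maximal subtree without $J$-cuts. After decreasing $\delta$, its $J$-side is in the required range outside a further event of probability $\eta$. Taking $\eta$ small finishes the proof. ∎

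Write $\xi\asymp_P\zeta$ if both $\xi/\zeta$ and $\zeta/\xi$ are bounded in probability.

**Theorem 6.1.** *Fix $d\ge2$, let $T$ have law $\pi_\alpha$, and let $\alpha\to-\infty$. Let $S_1\le\dots\le S_d$ be the sides of the leaf containing $\mathbf X$ in the unit cube. Write $\ell=\ell(T)$ and $L_k=L_k(\ell)$. Then*
$$S_1\asymp_P\frac{L_1L_2\cdots L_{d-1}}{\ell},\qquad S_k\asymp_P\frac1{L_{k-1}}\quad(2\le k\le d),$$
*and $L_{d-1}S_d$ converges in law to the distribution with density $te^{-t}$ on $(0,\infty)$. There is a variable, depending only on $T$, which is the direction of the shortest side with probability tending to one.*

**Proof.** In dimension one, $N/z\to4$ in probability, because $\Phi(ze^{-t/z})/\Phi(z)\to e^{-4t}$. Given $N$, the relative side $S$ has law $\mathrm{Beta}(2,N)$, with $S=1$ if $N=0$. So $4zS$ has the stated limit law. Also, for every $z$,
$$\mathbb E_z(zS)^3\le\frac{24}{\Phi(z)}\sum_kC_k\frac{z^{k+3}}{(k+3)!}\le24. \tag{10}$$

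In any dimension, take the maximal subtree whose cell contains $\mathbf X$ and which uses no variable other than $i$. Let $\xi_i$ be its relative $i$-side. We prove by induction on $d$ that
$$S_k\asymp_P1/m_{d+1-k}\quad(1\le k\le d),\qquad \max_i\xi_i\to1\ \text{ in probability}. \tag{11}$$
The case $d=1$ has just been treated.

For each fixed $j$, apply (P3) to the set of all other variables. Suppose the cell containing $\mathbf X$ has a $j$-face $\mathbf y$ of weight at least $\delta Z$. Then $\mathbf X$ is uniform in this cell, and each $y_i/z$ tends to one. The rescaled subtree has density
$$\frac Z{F(\mathbf y)}\prod_i(y_i/z)^{N_i}\le\frac1\delta$$
with respect to $\mathbb P_z$ in dimension $d-1$. So the probability of an exceptional event of the induction hypothesis grows by a factor of at most $d/\delta$ inside the slab of Lemma 6.1. That lemma supplies the remaining side, whose relative length has order $1/m_d$. This proves (11), and (6) gives the stated orders.

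The side in the direction $J$ is thus the shortest with probability at least $1-\varepsilon-o(1)$. The direction that is shortest on the largest total volume does at least as well, and does not depend on $\varepsilon$.

Finally let $S^{(i)}$ be the side in direction $i$. By (P3) with $I=\{i\}$, on the event $\xi_i\ge1/2$ the conditional law of $4zS^{(i)}$ tends to the stated limit. By (11), with probability tending to one at least one of these events occurs. Since $zS_{d-1}\to0$, with probability tending to one only one occurs, and on it $S^{(i)}=S_d$. Now use (7). ∎

**Corollary 6.1.** *Fix $d\ge2$. Let $\varphi(p)=p(1-p)$ be the Gini index, and let $p(\mathbf x)=\beta_0+\langle\beta,\mathbf x\rangle$ on the unit cube, with $\beta\ne0$. Put $R^*=\int\varphi(p(\mathbf x))\,d\mathbf x$ and $n=\mathbb E_{\pi_\alpha}\ell$. As $\alpha\to-\infty$,*
$$\mathbb E_{\pi_\alpha}R-R^*\sim\frac{\|\beta\|^2}{2d\,L_{d-1}(n)^2}.$$

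**Proof.** The excess risk is the average variance of $p$ within a leaf:
$$R(T)-R^*=\tfrac1{12}\,\mathbb E\Big(\sum_i\beta_i^2(S^{(i)})^2\Bigm|T\Big).$$
By (P3), the bound (10) holds for every $S^{(i)}$. Uniform integrability and symmetry therefore give $\mathbb E_z(4zS^{(i)})^2\to6/d$. Also $\mathbb E_z(R-R^*)^2=O(z^{-3})$, so reweighting by $e^{-(R-R^*)}$ does not change the first-order term. Apply (7). ∎

For comparison, a regular grid with about $n$ cells has excess risk of order $n^{-2/d}$.

## 7. Many predictor variables

Let $\ln^*x$ be the number of logarithms needed to bring $x$ to at most 1. Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. The passage from a quadratic recursion to the Airy function through a Riccati equation is familiar from area-weighted lattice models [9], and the same zero occurs in counting compacted trees [4]. Here the $Z_k$ come with no closed recursion, and we use two inequalities with the same scaling limit.

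**Theorem 7.1.** *Let $d\to\infty$ with $\alpha=\alpha(d)$ bounded, and put $\kappa=de^\alpha/4$. Under $\pi_\alpha$,*
$$\frac{\ln^*\ell(T)-\big(d-\kappa-a\kappa^{1/3}\big)_+}{d^{1/3}}\to0\quad\text{in probability}.$$
*If $\alpha=\ln4-td^{-2/3}$ with fixed $t<a$, then $\ell(T)$ is bounded in probability. For fixed $t>a$, it is a tower of height $(t-a+o(1))d^{1/3}$ in probability.*

**Proof.** Keep $z=1/(4\kappa)$ fixed and vary the dimension $k$. Put $r_k=\ln(Z_k/Z_{k-1})$.

*Step 1: two inequalities.* Take a proper tree on the unit cube without 1-cuts, and relabel one of its 2-cuts as a 1-cut. This only removes order constraints. Comparing coefficients gives
$$\partial_xF(x,y,z,\dots,z)\big|_{x=0}\ge\partial_yF(0,y,z,\dots,z).$$
Let $f(u)=F(u,z,\dots,z)$ in dimension $k\ge2$. Taking $y=z$ and using Lemma 3.2 in $y$, we get $z(\ln f)'(0)\ge r_{k-1}$. Convexity of $\ln f$ now yields $r_k\ge r_{k-1}$ and
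$$Z_{k-1}^2e^{r_{k-1}}\le f(u)f(z-u)\le Z_{k-1}Z_k.$$
By (1),
$$kzZ_{k-1}^2e^{r_{k-1}}\le Z_k-1\le kzZ_{k-1}Z_k. \tag{12}$$
Equivalently,
$$r_k\le\psi_k\le2r_k-r_{k-1},\qquad \psi_k:=\ln\frac k\kappa-\ln\Big(1-\big(1-2/Z_k\big)^2\Big). \tag{13}$$

*Step 2: the critical window.* Put $h=\kappa^{-1/3}$ and $t_k=(k-\kappa)h$, so that $k/\kappa=1+h^2t_k$. Define $\omega$ by $Z_k=2e^{h\omega(t_k)}$ and linear interpolation. Its slopes are $r_k/h^2$, so it is increasing and convex. For $t_k\le0$ we have $Z_k\le\sum_nC_n4^{-n}=2$, so $\omega(t_k)\le0$.

Suppose that $t_k\le-2$ stays bounded, and write $\omega(t_k)=-M$. Convexity and $\omega(-1)\le0$ give $r_k\le h^2M$. Hence (13) gives
$$h^2(M^2-2|t_k|)\le\psi_k\le2h^2M.$$
So $\omega$ is uniformly bounded below on compact sets.

If $t_{k-1}$ and $\omega(t_{k-1})$ are bounded, then so is $\omega(t_k)$, because (12) gives $Z_k\le(1-kzZ_{k-1})^{-1}=2+O(h)$. In that case
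$$\psi_k=h^2\big(t_k+\omega(t_k)^2+o(1)\big),\qquad r_k=O(h^2).$$
When (13) is summed over $k$, the differences $r_k-r_{k-1}$ telescope. So, as long as $t$ and $\omega$ stay bounded, $\omega$ is uniformly Lipschitz and
$$\omega(t)-\omega(s)=\int_s^t\big(u+\omega(u)^2\big)\,du+o(1).$$
Every subsequence therefore has a further subsequence converging to a solution of $\omega'=t+\omega^2$ that is nonpositive on $(-\infty,0]$. The convergence is locally uniform up to the explosion time of this solution.

The solutions are $-y'/y$, where $y(t)=c_1\mathrm{Ai}(-t)+c_2\mathrm{Bi}(-t)$. They are positive near $-\infty$ unless $c_2=0$. Hence
$$\omega(t)\to\mathrm{Ai}'(-t)/\mathrm{Ai}(-t)\quad\text{locally uniformly for }t<a, \tag{14}$$
and this limit tends to $+\infty$ as $t\uparrow a$.

*Step 3: the tower.* Put $\lambda_k=\ln(Z_k/2)$ and $k_+=\lceil\kappa+a/h\rceil$. By (14) and monotonicity, $\lambda_{k_+}/h\to\infty$. For $k>k_+$, (13) gives
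$$\lambda_k-\lambda_{k-1}\ge\tfrac12\big(1-e^{-\lambda_{k-1}}\big)^2.$$
A value $\lambda\le1$ thus doubles within $O(1/\lambda)$ steps. So $\lambda_k$ reaches 1 within $o(1/h)$ steps, and $zZ_k\ge1$ after $O(\ln d)$ further steps. From then on, (2) gives $zZ_{k+1}\ge\exp(zZ_k)$.

For the other direction fix $\varepsilon>0$. By (14), $Z_k\le3$ for $k\le\kappa+(a-\varepsilon)/h$ and large $d$. For $k<d$, Lemma 3.1 gives $Z_{k+1}\le\exp(d^4Z_k^2)$. So the numbers $U_k=3d^4Z_k^2$ satisfy $U_{k+1}\le e^{U_k}$. The two directions together give
$$\ln^*Z_d=\big(d-\kappa-a\kappa^{1/3}\big)_++o(d^{1/3}). \tag{15}$$

*Step 4: the number of leaves.* The trees with at most $n$ cuts have mass at most $(1+4dz)^n$, and $dz$ is bounded. So $\mathbb P_z(N\le c\ln Z_d)\le Z_d^{-1/2}$, with $c>0$ independent of $d$. On the other hand, Jensen's inequality gives $\mathbb E_zN\le2d\ln Z_d(z')$, where $z'=(1+1/d)z$. Replacing $z$ by $z'$ changes $\kappa$ by $O(1)$. Thus (15) transfers to $\ln^*\ell(T)$.

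If $\alpha=\ln4-td^{-2/3}$, then $t_d\to t$. For $t<a$, (14) gives $Z_d\to2$. For each fixed $n$ we have $q_n\to1$, so $\mathbb P_z(N=n)\to\frac12C_n4^{-n}$. These limits add up to one, which proves boundedness in probability. ∎

## 8. Discussion

With a fixed number of predictors, the divergence below $\alpha=\ln4$ is caused entirely by trees with empty leaves. Removing them makes the target a probability distribution for every $\alpha$. Its large trees are nevertheless poor predictors, since the longest side of a typical leaf shrinks only like $1/L_{d-1}(\ell)$. With many predictors the condition of [8] regains its meaning: for fixed $\alpha<\ln4$, the typical number of leaves is a tower of height about $(1-e^\alpha/4)d$.

Several questions remain. We have not shown that $\ln Z_d/(zZ_{d-1})$ converges for $d\geq2$. Theorem 6.1 is proved under $\pi_\alpha$, where the size is random, and not for each prescribed number of leaves. It would also be useful to treat a finite sample, with every leaf required to contain an observation.
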